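# On the Topic Drift of In-context Generation with a Finite Window

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model prompted with examples of one topic can generate further examples of it. If it reads only the last $W$ paragraphs, the prompt soon leaves its window, and the topic has to survive in its own output. We study how long it survives when documents consist of i.i.d. paragraphs given a latent topic. For every prior on topics with full support, we bound the drift of the loss-minimizing model from both sides in terms of the spectrum of an associated Gibbs sampler. For compositional (product) topics with $d$ parameters, its squared Hellinger error after $T$ steps is $O(d/W+dT/W^2)$. We then optimize over all window-$W$ models, for the uniform prior on such topics. Suppose that $T\ge W^2$ and that the excess loss is at most $\delta$, where $Cd\log W/W^2\le\delta\le1/(W\log W)$. The least possible average error is then of order
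$$\min\Big\{1,\ \frac{d}{\delta W^2}+\frac{\log\log T}{W}\Big\}.$$
The constants are absolute for $T\le e^W$. Beyond that, the lower constant may depend on the paragraph alphabet.

## 1 Introduction

Given a few examples of a kind of text, a large language model will write another. Anonymous (n.d.) call this ability in-context generation (ICG). They describe the pretrained corpus by a latent variable model with a *repetition mode*, in which all paragraphs share a topic. They prove that the true predictive distribution converges to the prompted topic, provided that this topic repeats in the corpus. Their experiments show that trained models also handle unseen compositional topics (ICG-generalization), and that a large attention window is essential.

Their theorem concerns one generated paragraph and a model that reads the whole prompt. Usually one wants many paragraphs. With a window of $W$ paragraphs, the model soon reads nothing but its own output, so its errors become its evidence. This paper asks how long ICG lasts, and whether better prediction makes it last longer. We find three time scales:

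1. The *quadratic scale*. For a fixed number of topic parameters, the model with the lowest loss keeps its topic for $T\ll W^2$ steps, under every prior and with no separation between topics (Theorem 1 and Corollary 1). The scale is exact for the uniform prior (Theorem 4).

2. The *locking scale*. A model with excess loss $\delta$ can stop drifting after about $1/\delta$ steps by recording its estimate in the text (Theorem 2). For the uniform prior and the range of $\delta$ in the abstract, no model can stop sooner (Theorem 4).

3. The *doubly exponential scale*. If topic probabilities are bounded below, no model with bounded loss keeps two topics apart for longer than $\exp(e^{O(W)})$ steps (Theorem 3). This produces the term $\log\log T/W$.

Short windows are known to predict genuine text well (Sharan et al., 2018). The chain rule converts this into a guarantee for generation, but for a continuous family of topics it expires after $O(W)$ steps. Our error bound grows $W$ times more slowly. It controls the next-paragraph distribution, whereas the chain rule controls the law of the whole text. Zekri et al. (2024) treat a finite-window model as a Markov chain and bound its convergence through its smallest transition probability. Blumer et al. (2026) study long generation when attention covers the whole history.

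The closest theory is that of iterated learning, in which each learner sees a fresh sample from the previous one. This process is a Gibbs sampler (Griffiths and Kalish, 2007), with known spectrum for conjugate priors (Diaconis et al., 2008). Chazelle and Wang (2017) stop its drift by letting the samples grow, and Riis (2026) studies drift in $n$-gram text ecosystems. A sliding window instead performs a non-reversible systematic scan. General comparison theorems for such scans lose polynomial factors (Gaitonde and Mossel, 2024). Theorem 1 avoids that loss in one direction for every prior, and in the other under a correlation condition. To our knowledge, neither this comparison nor the optimal trade-off over all models was known.

## 2 Settings

### 2.1 Pretrained Distribution

We use the repetition mode of Anonymous (n.d.), with an arbitrary topic prior $\pi$. Let $\mathcal X$ be a finite set of at least two paragraphs. A document is produced by 1) drawing a topic $\beta\sim\pi$, and 2) drawing $x_1,x_2,\dots$ independently from a distribution $p_\beta$ on $\mathcal X$. We write $\mu$ for the law of the document, and
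$$Q_n(x|w)=\mu(x_{n+1}=x\mid x_{1:n}=w),\qquad r_n=\mathbb E\,\mathrm{KL}\big(p_\beta\,\|\,Q_n(\cdot|x_{1:n})\big).$$
Thus $r_n$ is the optimal $n$-shot prediction error. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

#### 2.1.1 Assumptions

**Assumption 1.** *Almost surely, $p_\beta(x)>0$ for every $x\in\mathcal X$.*

#### 2.1.2 Topic Types

Topics are *compositional* if $\mathcal X=[V]^M$ and $p_\beta=p^1\otimes\cdots\otimes p^M$. A paragraph then has $M$ slots, each with its own subtopic, and we set $d=MV$.

The *open corpus* is the compositional corpus in which the $p^i$ are independent and uniform on the simplex. Here $Q_n$ is the add-one rule applied to each slot. This rule learns every compositional topic in context, so it serves as our benchmark for ICG-generalization.

### 2.2 Problem Formalization

A *window-$W$ model* is any kernel $G(x|w)$ with $w\in\mathcal X^W$, where $W\ge2$. The *ideal model* $Q_W$ minimizes the pretraining cross-entropy. The *excess loss* of $G$ is
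$$\Delta(G)=\mathbb E_{w\sim\mu}\,\mathrm{KL}\big(Q_W(\cdot|w)\,\|\,G(\cdot|w)\big).$$

The prompt $w_0$ consists of $W$ paragraphs from a topic $\beta\sim\pi$. To obtain $w_{t+1}$, we append a sample from $G(\cdot|w_t)$ and delete the oldest paragraph. Let $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, which is at most $\min\{\mathrm{KL}(p\|q),\|p-q\|_1\}$. The *ICG error* and its time average are
$$e_t(G)=\mathbb E\,H^2\big(p_\beta,G(\cdot|w_t)\big),\qquad \bar e_T(G)=\frac1T\sum_{t<T}e_t(G).$$

**Hypothesis 1.** *A model with small excess loss has small ICG error long after the prompt has left its window.*

Our aim is to find the range in which this holds.

## 3 Theoretical Support

Let $\theta=\theta(\beta)$ be a square-integrable vector of topic features, and let $\|\cdot\|$ denote the root mean square norm. Define
$$\mathcal R_n(\theta)=\|\theta-\mathbb E[\theta|x_{1:n}]\|^2,\qquad \mathcal K_n(\theta,s)=\inf_{h=h(\beta)}\big\{\|\theta-h\|^2+s\,\mathcal R_n(h)\big\}.$$
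Let $\Gamma_n$ be the transition operator of the Gibbs sampler $\beta\to x_{1:n}\to\beta'$. Then $\mathcal R_n(h)=\langle h,(I-\Gamma_n)h\rangle$. Minimizing in the spectral representation gives
$$\mathcal K_n(\theta,s)=\int\frac{s\lambda}{1+s\lambda}\,d\nu_\theta(\lambda),\tag{1}$$
where $\nu_\theta$ is the spectral measure of $\theta$ for $I-\Gamma_n$. Up to constants, this is what $s\ge1$ rounds of iterated learning forget.

Let $\rho$ be the largest, over windows $w$, of the maximal correlation between $\beta$ and $x_{W+1}$ given $x_{1:W}=w$. Put $\Lambda=(1+\rho\sqrt W)^2$. We always have $\Lambda\le4W$, and the open corpus has $\Lambda\le4$ (Lemma 1).

**Theorem 1.** *Run the ideal model, and let $\mathcal D_T=\|\theta-\mathbb E[\theta|w_T]\|^2$ be the least error with which $\theta$ can be recovered from the window at time $T$. For every prior and every $T\ge0$, with $s=1+T/W$,*
$$\tfrac1{17}\,\mathcal K_W(\theta,s/\Lambda)\ \le\ \mathcal D_T\ \le\ 15\,\mathcal K_{\lfloor W/2\rfloor}(\theta,s).\tag{2}$$

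**Corollary 1.** *For every prior, $e_T(Q_W)\le24(1+T/W)\,r_{\lfloor W/2\rfloor}$. In particular, for compositional topics,*
$$e_T(Q_W)\le Cd\Big(\frac1W+\frac T{W^2}\Big).$$
*For any finite topic set $B$, the same holds with $\log|B|$ in place of $d$.*

*Proof Sketch.* Appending a paragraph moves a symmetric statistic by a forward martingale step, and deleting one moves it by a backward martingale step. An estimator averaged over all half-windows has small steps, which gives the upper bound. For the lower bound, we show that any statistic that nearly survives $W$ steps is nearly a function of the topic. See Appendix B.1.

The ideal model drifts because it treats its own output as fresh evidence. A slightly worse predictor can avoid this.

**Theorem 2.** *Let $W\ge C$, $T\ge W$, $a=\lceil10\log_2W\rceil$, and*
$$4\max\{r_{W-a}-r_W,\ W^{-2}\}\le\delta\le\frac1{W\log W}.$$
*Suppose that $2^\ell$ distributions $q_z$ satisfy $\mathbb E\min_zH^2(p_\beta,q_z)\le\zeta$. Then some window-$W$ model has $\Delta(G)\le\delta$ and*
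$$\max_{t\le T}e_t(G)\le C\Big(\frac{r_{\lfloor W/3\rfloor}}{\delta W}+\zeta+\frac{\ell+\log W+\log\log T}{W}\Big).\tag{3}$$

*Proof Sketch.* With probability of order $\delta$ per step, the model writes a rare marker followed by its topic estimate. It then rewrites this header before it can leave the window. The marker is a watermark, in the spirit of Kirchenbauer et al. (2023), that the model itself reads. See Appendix B.2.

Genuine text can also contain the marker, so a model with finite loss can never fully trust it. The next theorem shows that every model faces this obstacle. It involves no prior.

**Theorem 3.** *Let $p\ne p'$ be topics with $\min_xp(x)\ge\gamma>0$, and let $\varepsilon=H^2(p,p')$. Let $G$ be a window-$W$ model with $L=\mathbb E_{w\sim p^{\otimes W}}\mathrm{KL}(p\|G(\cdot|w))<\infty$. Suppose that $\bar e_T(G)\le\varepsilon/16$ when the topic is $p$, and also when it is $p'$. Then*
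$$\log(T/W)\le7+4WL\exp(100+1200\,W\varepsilon/\gamma).\tag{4}$$

*Proof Sketch.* Accurate generation produces windows that resemble genuine ones. On most genuine windows, the model must leave some probability for a fresh block from $p$. Two runs therefore get repeated chances to merge. See Appendix B.3.

## 4 Compositional Topics

### 4.1 The Optimal Trade-off

**Theorem 4.** *Consider the open corpus with $W\ge V$.*

1. *Every window-$W$ model with $\Delta(G)\le\delta$ satisfies, for all $T\ge0$,*
$$e_T(G)\ge c\min\Big\{1,\ \frac dW+\frac{d\,\min(T,1/\delta)}{W^2}\Big\}.\tag{5}$$

2. *Let $T\ge W^2$ and $Cd\log W/W^2\le\delta\le1/(W\log W)$. Then*
$$\inf_{\Delta(G)\le\delta}\bar e_T(G)\ \asymp\ \min\Big\{1,\ \frac d{\delta W^2}+\frac{\log\log T}W\Big\}.\tag{6}$$
*The upper constant is absolute. The lower constant is absolute for $T\le e^W$, and otherwise depends only on $M$ and $V$. The same formula holds with $\max_{t\le T}e_t$ in place of $\bar e_T$.*

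The proof is in Appendix B.4.

### 4.2 Results & Discussions

**The topic outlives the window quadratically.** Taking $\delta=0$ in (5) and using Corollary 1, the ideal model of the open corpus has error of order $\min\{1,d(W+T)/W^2\}$. For $W\gg d$, its horizon is of order $W^2/d$.

**ICG-generalization has a price.** For a fixed finite set of distinct topics, $r_n$ decays exponentially, because maximum likelihood picks the wrong topic with exponentially small probability. The ideal model of such a corpus keeps its topic for exponentially many steps. Now take a model whose loss on every compositional topic is at most $\delta$ above that of the add-one rule. Whatever it was trained on, it has excess loss at most $\delta$ on the open corpus, so it obeys (5).

**Lower loss can force worse generation.** In the range of (6), with $T\le e^W$, the loss budget multiplied by the best attainable error is of order $d/W^2$. Driving the excess loss down therefore drives the best long-run error up.

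**The upper bound extends to other modes.** For any mixture of stationary sources, the error in recovering the latent mode grows at the same slow rate, for most window sizes (Proposition 1).

## 5 Conclusions

We have studied ICG over many steps with a finite window. The ideal model forgets no faster than iterated learning from half-windows with one round per $W$ paragraphs, up to constants. For the open corpus, we found the order of the best error of any model, given its window, its horizon and an excess loss in the stated range. In that range, accurate prediction and lasting generation are competing goals.

## Limitations

Formula (6) is proved only for the uniform prior on product topics and the stated range of $\delta$. Its subtopics are arbitrary categorical distributions, whereas Anonymous (n.d.) use Markov subtopics. The two sides of (2) need not match for every prior, and we do not know whether $\Lambda$ can be removed. Our models are arbitrary kernels on a window, so systems with a pinned prompt or a persistent hidden state are not covered. We do not show that training finds the model of Theorem 2, nor explain why training produces ICG-generalization. We report no experiments.

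## References

Anonymous. n.d. On the in-context generation of language models. ACL submission.

Katy Blumer, Da-Cheng Juan, Jon Kleinberg, Ravi Kumar, Cyrus Rashtchian, and Andrew Tomkins. 2026. Asymptotic behavior of transformers. *arXiv:2610.19358*.

Donald L. Burkholder. 1973. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42.

Bernard Chazelle and Chu Wang. 2017. Self-sustaining iterated learning. In *ITCS*.

Persi Diaconis, Kshitij Khare, and Laurent Saloff-Coste. 2008. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23:151–178.

Jason Gaitonde and Elchanan Mossel. 2024. Comparison theorems for the mixing times of systematic and random scan dynamics. *arXiv preprint*.

Thomas L. Griffiths and Michael L. Kalish. 2007. Language evolution by iterated learning with Bayesian agents. *Cognitive Science*, 31:441–480.

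Wassily Hoeffding. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

John Kirchenbauer, Jonas Geiping, Yuxin Wen, Jonathan Katz, Ian Miers, and Tom Goldstein. 2023. A watermark for large language models. In *ICML*.

Terence J. Lyons and Weian Zheng. 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271.

Assaf Naor, Yuval Peres, Oded Schramm, and Scott Sheffield. 2006. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134:165–197.

Søren Riis. 2026. Drift and selection in LLM text ecosystems. *arXiv:2604.08554*.

Vatsal Sharan, Sham Kakade, Percy Liang, and Gregory Valiant. 2018. Prediction with a short memory. In *STOC*.

Hans S. Witsenhausen. 1975. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28:100–113.

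Oussama Zekri, Ambroise Odonnat, Abdelhakim Benechehab, Linus Bleistein, Nicolas Boullé, and Ievgen Redko. 2024. Large language models as Markov chains. *arXiv:2410.02724*.

## A Lemmas

Under the ideal model, $(w_0,w_1)$ has the law of $(x_{1:W},x_{2:W+1})$. Hence $(w_t)$ is a stationary Markov chain. We write $P$ for its transition operator.

**Lemma 1.**

1. *For $n'\le n$, $\mathbb E\,\mathrm{KL}(Q_n\|Q_{n'})=r_{n'}-r_n$, where $Q_{n'}$ reads the last $n'$ paragraphs. In particular, $r_n$ is nonincreasing.*
2. *A finite topic set has $r_n\le\log|B|/n$. Compositional topics have $r_n\le d/n$.*
3. *The open corpus has $\rho^2=1/(W+V+1)$ and $r_n-r_{n+1}\le d/n^2$.*

*Proof.* Both sides of the first claim equal the same difference of conditional entropies. Since $r_n=I(\beta;x_{n+1}|x_{1:n})$, we have $\sum_nr_n\le\log|B|$, which gives the bound for finite sets.

For compositional topics, $r_n$ is at most the error of the add-one rule. If $N_v$ counts symbol $v$ in one slot, then $\mathbb E(N_v+1)^{-1}\le1/((n+1)p(v))$. By Jensen's inequality, the error in that slot is at most
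$$\log\mathbb E\sum_vp(v)^2\frac{n+V}{N_v+1}\le\log\frac{n+V}{n+1}\le\frac Vn.$$

In the open corpus, the slots are independent Dirichlet vectors given $x_{1:n}$. Let $y,y'$ be two further symbols in one slot, and let $f$ have predictive mean zero. Then $\mathbb E[f(y')|y]=f(y)/(n+V+1)$. It follows that
$$\mathbb E\big(\mathbb E[f(y)|\beta]^2\big)=\mathbb Ef(y)f(y')=\frac{\mathbb Ef(y)^2}{n+V+1}.$$
This gives $\rho$ for one slot. The maximal correlation of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975), so it gives $\rho$ for all $M$.

The same identity shows that the $\chi^2$-information between $y$ and $y'$ is $(V-1)/(n+V+1)^2$. This bounds their mutual information. Finally, $r_n-r_{n+1}$ is the expected sum of these mutual informations over the slots. □

The next lemma is the forward–backward martingale decomposition of Lyons and Zheng (1988); see also Naor et al. (2006). The form below does not need reversibility.

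**Lemma 2.** *Let $F_t=F(w_{t-1},w_t)$ satisfy $\mathbb E[F_t|w_{t-1}]=g(w_{t-1})$ and $\mathbb E[F_t|w_t]=g(w_t)$. Then*
$$\|g(w_T)-g(w_0)\|\le2\sqrt T\,\|F_1-g(w_0)\|.$$

*Proof.* We have
$$g(w_T)-g(w_0)=\sum_{t=1}^T[F_t-g(w_{t-1})]-\sum_{t=1}^T[F_t-g(w_t)].\tag{7}$$
The terms of the first sum are martingale differences. So are those of the second in reversed time, since a reversed Markov chain is Markov. Every term has second moment $\|F\|^2-\|g\|^2$. □

For a function $f$ of a genuine window, let $\mathcal V(f)=\|f-\mathbb E[f|\beta]\|^2$.

**Lemma 3.** *For every $f$, $\mathcal V(f)\le\Lambda\,(\|f\|^2-\|P^Wf\|^2)$.*

*Proof.* Take a genuine document. For $0\le j\le W$, let $v_j=x_{j+1:j+W}$ and $g_j=P^{W-j}f$. For $j\ge1$, put $\xi_j=g_j(v_j)-g_{j-1}(v_{j-1})$. Each pair $(v_{j-1},v_j)$ has the law of one step of the chain. Hence $\mathbb E[\xi_j|v_{j-1}]=0$ and
$$\sigma^2:=\sum_j\|\xi_j\|^2=\|f\|^2-\|P^Wf\|^2.$$

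Let $b_j=\mathbb E[\xi_j|\beta,x_{1:W+j-1}]=\mathbb E[\xi_j|\beta,v_{j-1}]$. Given $v_{j-1}$, the variable $\xi_j$ is a centered function of the next paragraph, so $\|b_j\|\le\rho\|\xi_j\|$. The variables $\xi_j-b_j$ are martingale differences. Therefore
$$\|f(v_W)-P^Wf(v_0)\|\le\Big\|\sum_j(\xi_j-b_j)\Big\|+\sum_j\|b_j\|\le(1+\rho\sqrt W)\,\sigma.$$
The windows $v_0$ and $v_W$ are independent given $\beta$. So the square of the left side is at least $\mathcal V(f)$. □

## B Complete Theoretical Results

### B.1 Property of the ideal model

Write $\hat\theta(w)=\mathbb E[\theta|x_{1:W}=w]$, and similarly $\hat h$.

*Proof of Theorem 1, upper bound.* Fix $h=h(\beta)$. Let $n=\lfloor W/2\rfloor$ and $R=\mathcal R_n(h)$. Let $U_N$ be the average of $\mathbb E[h|x_I]$ over all $n$-element sets $I\subseteq[N]$. By convexity, $\|h-U_N\|^2\le R$.

Given $\beta$, the variance formula for U-statistics (Hoeffding, 1948) reads
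$$\operatorname{Var}(U_N|\beta)=\sum_{k=1}^n v_k\binom nk\Big/\binom Nk,$$
where $v_k\ge0$ and $\sum_kv_k=\operatorname{Var}(U_n|\beta)$. The statistic $U_{W+1}$ is the symmetrization of $U_W$, hence an orthogonal projection of it. Therefore
$$\|U_{W+1}-U_W\|^2=\mathbb E\sum_kv_k\frac{\binom nk}{\binom Wk}\frac k{W+1}\le\frac RW\max_kk2^{-k}=\frac R{2W}.$$

Let $F=U_{W+1}$ and $g=\mathbb E[F|x_{1:W}]$. By exchangeability, they satisfy the hypothesis of Lemma 2. Since $U_W$ is a function of $x_{1:W}$, we have $\|F-g\|^2\le R/(2W)$. Also $\|\hat h-g\|\le\|h-F\|\le\sqrt R$. Passing from $h$ through $\hat h(w_0)$, $g(w_0)$ and $g(w_T)$ gives
$$\|h-\hat h(w_T)\|\le\sqrt R\,\big(3+\sqrt{2T/W}\big)\le\sqrt{11sR}.$$
By stationarity, $\|\hat\theta(w_T)-\hat h(w_T)\|\le\|\theta-h\|$. Thus $\|\theta-\hat\theta(w_T)\|\le2\|\theta-h\|+\sqrt{11sR}$. Applying Cauchy–Schwarz and minimizing over $h$, we obtain
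$$\mathcal D_T\le\|\theta-\hat\theta(w_T)\|^2\le15\,\mathcal K_n(\theta,s).\quad\square\tag{8}$$

*Proof of Theorem 1, lower bound.* Let $f_t=P^t\hat\theta$, and let $\iota$ reverse the order of a window. By exchangeability, $\iota$ is an isometry, $P^*=\iota P\iota$, and $\iota\hat\theta=\hat\theta$. The generated text is independent of $\beta$ given $w_0$, so $\mathbb E[\theta|w_t]=(P^{*t}\hat\theta)(w_t)=(\iota f_t)(w_t)$. Hence $\mathcal D_t=\|\theta\|^2-\|f_t\|^2$ is nondecreasing in $t$. Lemma 3 gives
$$\mathcal V(f_t)\le\Lambda(\mathcal D_{t+W}-\mathcal D_t).\tag{9}$$

If $s<4\Lambda$, the choice $h=\theta$ gives $\mathcal K_W(\theta,s/\Lambda)\le4\mathcal D_0\le4\mathcal D_T$.

Otherwise let $k=\lfloor s/2\rfloor$. Then $k\ge s/4\ge\Lambda$ and $(2k-1)W\le T$. Sum (9) over the times $iW$, and over the times $2iW$, for $0\le i<k$. This shows that some $t=iW$ satisfies
$$\mathcal V(f_t)+\mathcal V(f_{2t})\le2\Lambda\mathcal D_T/k.$$

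The functions $f_t$ and $\iota f_t$ have the same conditional law given $\beta$, so $\|f_t-\iota f_t\|^2\le4\mathcal V(f_t)$. Consequently
$$\langle\hat\theta,f_{2t}\rangle=\langle\iota f_t,f_t\rangle\ge\|f_t\|^2-2\mathcal V(f_t).$$
Set $h=\mathbb E[f_{2t}(x_{1:W})|\beta]$. Using $\|f_{2t}\|\le\|f_t\|$, we get
$$\|\theta-h\|^2\le\|\theta-f_{2t}(x_{1:W})\|^2\le\mathcal D_t+4\mathcal V(f_t)\le9\mathcal D_T.$$
Moreover, $(s/\Lambda)\mathcal R_W(h)\le(s/\Lambda)\mathcal V(f_{2t})\le8\mathcal D_T$. Adding the two bounds finishes the proof. □

*Proof of Corollary 1.* Take $\theta=\sqrt{p_\beta}$, so that $\mathcal R_n(\theta)\le r_n$. Any function $\phi$ of the window satisfies $\|\hat\theta-\phi\|\le\|\theta-\phi(w_0)\|$. By stationarity and (8),
$$\|\theta-\phi(w_T)\|\le\sqrt{15\,s\,r_{\lfloor W/2\rfloor}}+\|\theta-\phi(w_0)\|.\tag{10}$$
Take $\phi(w)=\sqrt{Q_W(\cdot|w)}$ and apply Lemma 1. □

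**Proposition 1.** *Suppose instead that the document is any stationary process given $\beta$, and define $Q_W$, $\mathcal R_n$ and $\mathcal D_T$ as before. Fix $\theta$ and $\eta>0$. For all but a fraction $\eta$ of the windows $W\in[n,2n)$, and all $T$,*
$$\mathcal D_T\le5\,\mathcal R_n(\theta)\Big(1+\frac T{\eta n}\Big).$$

*Proof.* The chain is still stationary. Lemma 2 applies with $F=\mathbb E[\theta|x_{1:W+1}]$ and $g=\hat\theta$. It yields $\sqrt{\mathcal D_T}\le\sqrt{\mathcal R_W}+2\sqrt{T(\mathcal R_W-\mathcal R_{W+1})}$. These differences are nonnegative and sum to at most $\mathcal R_n$. So at most $\eta n$ of them exceed $\mathcal R_n/(\eta n)$. □

### B.2 Property of the locking model

*Proof of Theorem 2.* Name two of the paragraphs $0$ and $1$. Put
$$\kappa=\delta/4,\qquad n=\lfloor W/3\rfloor,\qquad Q'=Q_{W-a},\qquad b=\ell+a+\lceil\log_2\log_2(TW)\rceil.$$
If $b>W/32$, the ideal model satisfies (3) trivially. So assume $b\le W/32$.

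The *marker* is the word $m=0(01)^b1$. It contains $00$ only at its start and $11$ only at its end, so two occurrences cannot overlap. Under any i.i.d. law, a word with $j$ zeros and $j$ ones has probability at most $4^{-j}$. Hence
$$\mu(m_{1:j})\le2^{2-j},\qquad\mu(m)\le4^{-b}.\tag{11}$$

**Starting the marker.** For $1\le j<a$, let $o_j(w)=0$ unless $w$ ends with $m_{1:j}$. In that case let
$$o_j(w)=\frac{\kappa}{(1-\kappa)^j\prod_{i\le j}Q'(m_i|\cdot)}.$$
Each factor reads the $W-a$ paragraphs preceding $m_i$, all of which lie in $w$. Let $o=\sum_jo_j$, and define the kernel
$$S(x|w)=\frac{(1-\kappa)Q'(x|w)+\kappa\mathbf 1[x=m_1]+\sum_jo_j(w)\mathbf 1[x=m_{j+1}]}{1+o(w)}.$$
If $w'$ is the window after appending $x$, then
$$o_1(w')=\frac{\kappa\mathbf 1[x=m_1]}{(1-\kappa)Q'(x|w)},\qquad o_{j+1}(w')=\frac{o_j(w)\mathbf 1[x=m_{j+1}]}{(1-\kappa)Q'(x|w)}\quad(j+1<a).\tag{12}$$

**The model.** Call a window *locked* if it contains $m$. Call it *arming* if it is not locked and ends with $m_{1:j}$ for some $j\ge a$; this $j$ is unique. Call the remaining windows *plain*. Let $G_0=S$ on plain windows, and let $G_0$ output $m_{j+1}$ on arming windows.

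After the first marker, $G_0$ follows a schedule. Apply $Q_n$ to the $n$ paragraphs preceding that marker, and let $q_z$ be the codeword nearest to the result in $H$, breaking ties in a fixed way. From the start of that marker, time is divided into periods of length $n$. Each period consists of:

1. a *header*, which is $m$ followed by the $\ell$ bits of $z$;
2. *free* paragraphs drawn from $q_z$, except that a $1$ which would complete $m$ is replaced by $0$.

Markers cannot overlap and $\ell<|m|$, so the schedule produces $m$ only at the starts of periods. The window therefore stays locked and determines the position in the period. It also determines $z$, since it contains either a complete header or the $n$ paragraphs preceding the first marker. The schedule is thus a function of the window. Extend it arbitrarily to the other locked windows.

Finally, let $G=(1-\eta)G_0+\eta S$. Here $\eta=0$ on plain windows, $\eta=W^{-2}$ on arming windows, and $\eta=1/(TW)$ on locked windows.

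**Excess loss.** On a genuine document, Lemma 1 gives
$$\Delta(G)=(r_{W-a}-r_W)+\mathbb E\log\frac{Q'}S+\mathbb E\log\frac SG.$$
The first term is at most $\kappa$. By (12),
$$S(x|w)\ge(1-\kappa)\,Q'(x|w)\,\frac{1+o(w')}{1+o(w)}.$$
Since $w$ and $w'$ have the same law, the second term is at most $-\log(1-\kappa)\le2\kappa$. By (11), the third is at most
$$2^{3-a}\cdot2\log W+W4^{-b}\log(TW)\le W^{-2}\le\kappa.$$
Hence $\Delta(G)\le\delta$.

**A hidden-state description.** Give the prompt a hidden state $J_0\in\{0,\dots,a-1\}$, with probabilities proportional to $(1,o_1,\dots,o_{a-1})$. In state $0$, emit $m_1$ and move to state $1$ with probability $\kappa$; otherwise emit from $Q'$ and stay. In state $j\ge1$, emit $m_{j+1}$ and move to state $j+1$.

Recursion (12) is Bayes' rule for this process. As long as all windows have been plain, the posterior odds of state $j$ against state $0$ are $o_j(w_t)$, and the next paragraph has law $S$. This process therefore realizes $G_0$ until the first window that is not plain.

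We next bound $\Pr(J_0\ne0)$. Let $\nu$ be the law of a window whose first $W-a$ paragraphs are genuine and whose last $a$ are drawn from $Q'$. Lemma 1 gives $\mathrm{KL}(\mu\|\nu)\le a\kappa$. Also $\mathbb E_\nu o_j=\kappa(1-\kappa)^{-j}\le2\kappa$. For $0\le f\le1$, the variational formula for KL gives $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+2\mathbb E_\nu f$. Taking $f=o/(1+o)$, we find
$$\Pr(J_0\ne0)\le5a\kappa\le C/W.\tag{13}$$

Run the $Q'$-chain from the prompt for an independent number $\tau$ of steps, where $\Pr(\tau\ge t)=(1-\kappa)^t$. Call the run *regular* if $J_0=0$ and this text, prompt included, does not contain $m_{1:a-1}$. By (11), (13) and stationarity, a run is irregular with probability at most
$$C/W+(W+1/\kappa)2^{3-a}\le C/W.$$

On a regular run, $G_0$ produces these $\tau$ paragraphs, then the marker, and then follows the schedule. Indeed, an occurrence of $m_{1:a}$ that started earlier could not contain the marker's initial $00$. It would therefore put $m_{1:a-1}$ in the preceding text.

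Along a regular run, $G$ departs from $G_0$ by time $T$ with probability at most $C/W$. The two kernels also differ by at most $W^{-2}$ in total variation. So it suffices to bound the error of $G_0$ on regular runs.

**The error at time $t$.** There are three cases.

1. *$t\le\tau$.* Here $H^2(S,Q')\le2\kappa+2o/(1+o)$. On the event that all windows so far are plain, $o/(1+o)$ is the posterior probability that $1\le J_t<a$. Its integral over that event is at most $\Pr(J_0\ne0)+a\kappa\le C/W$. By Corollary 1, $Q'$ itself contributes at most $C(1-\kappa)^t(1+t/W)r_n\le Cr_n/(\kappa W)$.

2. *$t>\tau$ and a header symbol is due.* The mass function of $\tau$ is decreasing, so each residue modulo $n$ has probability at most $\kappa+1/n$. Headers have length at most $4b$. This case therefore has probability at most $Cb/W$.

3. *A free paragraph is due.* Its law is $q_z$ unless the text ends with $m_{1:2b+1}$. That word cannot overlap the preceding marker. Its first occurrence after the marker therefore needs $b+1$ alternating i.i.d. free paragraphs, which has probability at most $W2^{-b}\le1/W$. On a genuine window, the rule choosing $q_z$ has root mean square Hellinger error at most $2\sqrt{r_n}+\sqrt\zeta$. Apply (10) with window $W-a$ at the independent time $\tau$. This gives $\mathbb EH^2(p_\beta,q_z)\le C(r_n/(\kappa W)+\zeta)$.

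Adding the three contributions proves (3). □

### B.3 Property of models with finite loss

*Proof of Theorem 3.* We use a Doeblin-type coupling. We may assume $k=\lfloor T/W\rfloor\ge1$, so that $T\le2kW$. Let $(w_t)$ and $(w'_t)$ be the runs prompted by $p$ and $p'$. Over the times $t<kW$, each has average error at most $\varepsilon/8$.

For either run, the triangle inequality shows that the time average of $\mathbb EH^2(p,G)$ is at most $3\varepsilon$. Also $\mathrm{KL}(q\|p)\le\chi^2(q\|p)\le4H^2(q,p)/\gamma$ for every $q$. The window $w_{iW}$ is the $i$-th generated block. By the chain rule and convexity,
$$\frac1k\sum_{i=1}^k\mathrm{KL}\big(\mathrm{law}(w_{iW})\,\|\,p^{\otimes W}\big)\le\frac{12W\varepsilon}\gamma,\tag{14}$$
and the same holds for $w'$.

Let $G_w$ be the law of the next $W$ paragraphs generated from $w$. By the chain rule, $\mathrm{KL}(p^{\otimes W}\|G_w)$ has mean $WL$ when $w\sim p^{\otimes W}$. Put $u=100(1+12W\varepsilon/\gamma)$ and $\lambda=WLe^u$. Call $w$ *bad* if this divergence exceeds $\lambda$.

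Bad windows have $p^{\otimes W}$-measure at most $e^{-u}$. By data processing, any law $\nu$ gives them probability at most $(\mathrm{KL}(\nu\|p^{\otimes W})+\log2)/u$. Let $z_i$ be the probability that $w_{iW}$ or $w'_{iW}$ is bad. Then (14) gives $\sum_{i=1}^kz_i\le k/50$.

If $w$ is not bad, the positive part of $\log(p^{\otimes W}/G_w)$ has mean at most $\lambda+1$ under $p^{\otimes W}$. So $G_w\ge e^{-4(\lambda+1)}p^{\otimes W}$ on a set of $p^{\otimes W}$-measure at least $3/4$. Two such laws have overlap at least $\omega=\frac12e^{-4(\lambda+1)}$.

Couple the runs maximally, block by block, and keep them equal once their windows agree. Let $y_i=\Pr(w_{iW}\ne w'_{iW})$. Then $y_i-y_{i+1}\ge\omega(y_i-z_i)$, and summing gives
$$\sum_{i=0}^{k-1}y_i\le1+\frac1\omega+\frac k{50}.$$

When the windows agree, the two errors add up to at least $\varepsilon/2$. Their time averages add up to at most $\varepsilon/4$, so $\sum_{i<k}y_i\ge k/2$. Therefore $k\le4/\omega$ and $T/W\le16e^{4\lambda+4}$, which implies (4). □

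### B.4 Property of the open corpus

**Proposition 2.** *Run the ideal model of the open corpus for $t$ steps, where $s=1+t/W\le W/V$. Let $\phi(w_t)$ be any distribution on $\mathcal X$ computed from $w_t$ and independent randomness. Then*
$$\Pr\big(H^2(p_\beta,\phi(w_t))\ge c\min\{1,ds/W\}\big)\ge c.$$

*Proof.* Fix a slot and a symbol, and let $Y$ be the probability that $p_\beta$ gives to that symbol in that slot. Then $\mathbb EY=1/V$, $\mathbb EY^2\le2/V^2$ and $\operatorname{Var}Y\ge1/(3V^2)$. Let $\beta'$ be a conditionally independent copy of $\beta$ given $w_t$, with corresponding coordinate $Y'$. Put $\sigma^2=s/(VW)$.

The add-one formula shows that $Y-1/V$ is an eigenfunction of $I-\Gamma_W$ with eigenvalue $V/(W+V)$. Since $\Lambda\le4$, formulas (1) and (2) give
$$\mathbb E(Y-Y')^2=2\mathcal D_t\ge c\sigma^2.\tag{15}$$

For the fourth moment, let $F$ be the frequency of the symbol among $W+1$ paragraphs, and let $g=\mathbb E[F|x_{1:W}]$. Each term in (7) is $1/(W+1)$ times a centered Bernoulli variable. Its conditional success probability is the ideal prediction, whose first two moments are at most those of $Y$.

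For martingale differences $A_j$, Burkholder (1973) gives
$$\mathbb E\Big(\sum_jA_j\Big)^4\le C\,\mathbb E\Big(\sum_j\mathbb E[A_j^2|\mathcal F_{j-1}]\Big)^2+C\sum_j\mathbb EA_j^4.$$
Applying this to both sums in (7), and using $t\le sW$ and $V\le W$, we obtain
$$\mathbb E(g(w_t)-g(w_0))^4\le\frac C{W^4}\Big(\frac{t^2}{V^2}+\frac tV\Big)\le C\sigma^4.$$
Moreover, $g(w_0)$ is within $1/W$ of the frequency in the prompt. The binomial fourth moment gives $\mathbb E(Y-g(w_0))^4\le C\sigma^4$. Since $(Y,w_t)$ and $(Y',w_t)$ have the same law, $\mathbb E(Y-Y')^4\le C\sigma^4$.

By (15) and the Paley–Zygmund inequality, $(Y-Y')^2\ge c\sigma^2$ with probability at least $c$. By Markov's inequality, we may also require $Y+Y'\le C/V$ while losing at most half of this probability. Thus, for an absolute $c_0>0$,
$$\Pr\big((\sqrt Y-\sqrt{Y'})^2\ge cs/W\big)\ge c_0.$$

It follows that, with probability at least $c_0/2$, this event occurs for at least $c_0d/2$ of the $d$ coordinates. The affinity $1-H^2/2$ is multiplicative over slots, so then $H^2(p_\beta,p_{\beta'})\ge c\min\{1,ds/W\}$. One of the two topics is at squared distance at least a quarter of this from $\phi(w_t)$. Symmetry between them completes the proof. □

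*Proof of Theorem 4, part 1.* Let $t=\lfloor\min\{T,\ c_1/\delta,\ W^2/V-W\}\rfloor$, where $c_1$ is a small absolute constant. Let $\phi$ run $G$ for $T-t$ further steps and return its prediction.

The ideal chain is stationary. Hence the KL divergence of the law of $(\beta,w_0,\dots,w_t)$ under $Q_W$, relative to its law under $G$, equals $t\Delta(G)\le c_1$. By Pinsker's inequality, the event of Proposition 2 keeps at least half of its guaranteed probability under $G$. Therefore $e_T(G)\ge c\min\{1,d(1+t/W)/W\}$. This is (5), because the third term in the definition of $t$ already makes the bound a constant. □

*Proof of Theorem 4, part 2.* For the upper bound, use all products of distributions whose entries are multiples of $1/W$. This codebook has $\ell\le Cd\log W$ and $\zeta\le d/W$. Lemma 1 gives $r_{\lfloor W/3\rfloor}\le Cd/W$ and $r_{W-a}-r_W\le Cd\log W/W^2$. The range of $\delta$ is empty unless $W$ is large, so Theorem 2 applies. Since $d\log W/W\le d/(\delta W^2)$, formula (3) gives the upper bound in (6) at every $t\le T$.

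For the lower bound, let $\Delta(G)\le\delta$ and write $\bar e=\bar e_T(G)$. Applying (5) at the times $t\ge T/2\ge1/\delta$ gives
$$\bar e\ge\frac{cd}{\delta W^2}\ge\frac{c\log W}W.\tag{16}$$
This proves (6) with absolute constants when $T\le e^W$.

For general $T$, let $c'$ and $C'$ denote constants depending only on $M$ and $V$. Let $U$ be the set of topics whose slot probabilities are all at least $1/(2V)$. It has prior mass $\upsilon=2^{-M(V-1)}$. Put $u=16\sqrt{\bar e/\upsilon}$. If $u>1/(4V)$, then $\bar e\ge c'$ and we are done.

Otherwise, for $\beta\in U$, obtain $\beta'$ by moving mass $u$ from the first symbol to the second in the first slot. This map preserves the prior measure, and
$$u^2/4\le H^2(p_\beta,p_{\beta'})\le4Vu^2.$$
The prior mean of the quantity $L$ in Theorem 3 is $r_W+\Delta(G)\le(d+1)/W$. By Markov's inequality, some $\beta\in U$ has $WL\le4(d+1)/\upsilon$, while both $\beta$ and $\beta'$ have average error at most
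$$4\bar e/\upsilon=u^2/64\le H^2(p_\beta,p_{\beta'})/16.$$

Theorem 3 with $\gamma=(2V)^{-M}$ now gives $\log(T/W)\le C'\exp(C'W\bar e)$. We have $\log(T/W)\ge\frac12\log T$, and $W\bar e\ge c$ by (16). Hence $\log\log T\le C'W\bar e$. Together with (16), this proves (6). □
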